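# Keep Every Promise: The Pareto Regret Frontier of Contextual Expert Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system that learns which expert should diagnose which patient is judged against many benchmarks at once. It should lose very little to the standard of care, somewhat more to each rule that uses the patient's context, and little on each subpopulation. We determine, up to logarithmic factors, which such guarantees can be given together. The result holds for every finite list of assignment rules, every choice of a separate regret budget for each rule, and every patient distribution. The answer is an explicit quantity that measures how badly the rules can be outvoted by one another. When it is large, no algorithm meets the budgets, even if the experts have fixed accuracies and all arrivals are known in advance. When it is small, one simple algorithm meets them up to a logarithmic factor, even against adversarial rewards and without knowing the patient distribution. This extends the Pareto regret frontier from context-free stochastic bandits to contextual bandits. It also gives a formula for the minimax regret of any class of $M$ policies under any context distribution, within a factor of order $\sqrt{\log M}$ and an additive $O(\log M)$. For guarantees over all time windows, the characterization extends to arbitrary arrival sequences.**

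***Index Terms*—Contextual bandits, expert selection, Pareto regret frontier, sleeping experts, safe exploration, clinical decision support.**

## I. Introduction

The accuracy of a radiologist or a decision support system varies from patient to patient, and it can be learned only by assigning cases. Tekin, Atan and van der Schaar [1] model this as a contextual bandit problem. Their algorithm, LEX, has three aims. It should find the useful features among many, support statements about the patients who share a feature value, and explore safely. These aims compete. A patient sent to an untried expert for the sake of one guarantee counts as a possible loss under all the others. The analysis in [1] does not say which combinations of guarantees are possible.

We pose this question in general. A *rule* recommends an expert to each patient in some subpopulation, possibly the whole population. A *promise* says that, on those patients, the system will earn at most $B$ less than the rule would have earned. Given a list of promises, can all of them be kept?

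For rules that always recommend the same expert to everyone, and for stochastic rewards, Lattimore [2] gave the answer. Context-dependent rules bring a new difficulty. Making an expert worse for some patients hurts every rule that recommends that expert to them, and the learner then builds up a surplus against those rules. It can spend this surplus on exploration elsewhere. A lower bound must account for all such transfers.

Our answer comes from a vote. Give each rule a weight, and let the applicable rules vote on each patient. Charge each rule the odds against its recommendation, divided by its budget and capped at one. Up to logarithmic factors, *the promises can be kept if and only if, for every choice of weights, the weighted total charge is at most the weighted total budget.*

The contributions of this paper are: (i) an algorithm whose regret against every rule is controlled by this criterion; (ii) a converse for every list of rules, every budget vector and every population; (iii) explicit formulas for the minimax regret of a policy class and for the cost of protecting a standard of care; and (iv) a characterization for arbitrary arrivals when promises must hold on every time window.

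Section II reviews earlier work and Section III states the problem. Section IV gives the algorithm and the main theorems. Section V develops consequences and extensions, Section VI works out three examples, and Section VII concludes.

## II. Related Work

The closest work concerns either unequal regret guarantees or bounds that depend on the particular set of policies. Table I summarizes the comparison.

### A. Unequal regret guarantees

With full feedback, one comparator can be favored almost for free [3], [4]. With bandit feedback it cannot. Lattimore [2] showed that the frontier for $K$ stochastic arms and $N$ rounds is described, up to constants and an additive $K$, by

$$B_k\ge \min\Big\{N,\sum_{j\ne k}N/B_j\Big\}\quad\text{for all }k. \tag{1}$$

For adversarial rewards he treated one favored arm and left the frontier open. Conservative bandits [5] protect one default arm. Marinov and Zimmert [6] give a worst-case frontier for model selection in terms of the logarithms of the class sizes. That scale is complementary to ours, since we treat $\log M$ as small and resolve the dependence on the rules themselves.

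Rules that apply to only some patients are called sleeping experts [7]. Blum and Lykouris [8] use them for subgroup guarantees, and the cost that one group's exploration imposes on another is studied in [9], [10]. Nguyen and Mehta [11] prove a common $O(\sqrt{NK\log M})$ bound for $M$ sleeping experts under bandit feedback. Building on [12], they also exhibit guarantees that cannot be combined. These works do not decide whether a given list of promises can be kept. To our knowledge, that question was open even when every rule applies to every patient.

### B. Bounds for a given policy set

EXP4 [13] has regret $O(\sqrt{NK\log M})$. The factor $K$ can be replaced by a measure of disagreement [14], or by the chi-squared capacity of Eldowa et al. [15], who prove lower bounds for particular families. Our index refines these quantities by adding individual budgets, subpopulations and a cap. The decision-estimation coefficient [16] gives general upper and lower bounds on a single worst-case regret, through an optimization over reward models.

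Our algorithm is assembled from known ideas. It uses the vote of EXP4, the variance bonus of EXP4.P [17], and individual learning rates as in [18]. Treating unlikely actions separately is related to the freezing used in [19]. The gain from sustained movements in Section V-B is in the spirit of [3], [20]. The main new step is the converse, which shows that this combination is close to optimal on every instance.

**TABLE I. Comparison with earlier bandit guarantees.**

| | [2] | [11], [13] | [14], [15] | This work |
|---|---|---|---|---|
| General policies | no | yes | yes | yes |
| Separate budget per comparator | yes | no | no | yes |
| Subpopulations | no | in [11] | no | yes |
| Scope of the converse | every budget vector | worst-case lists | particular lists | every list, budget vector and population |

## III. Problem Formulation

### A. Contexts, experts and rewards

Patients $n=1,\dots,N$ arrive in sequence, where $N\ge2$. The system sees a context $x_n\in\mathcal X$, selects an expert $a_n\in\mathcal K=\{1,\dots,K\}$, and observes only the reward $r_n(a_n)\in[0,1]$. The contexts are independent, with $x_n\sim H_n$. Let

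$$\nu(x):=\sum_{n}H_n(x)$$

be the expected number of patients with context $x$. Arrivals are *i.i.d.* if every $H_n$ equals one distribution $H$, as in [1].

We take $\mathcal X$ finite and $\nu(x)>0$. This loses nothing, because finitely many rules distinguish only finitely many kinds of context.

We use two reward models.

- In a *stationary environment*, $r_n(k)$ is an independent Bernoulli variable whose mean is the accuracy $\pi_k(x_n)\in[1/4,3/4]$.
- In an *arbitrary environment*, $r_n$ is chosen with knowledge of the past and of $x_n$, but not of $a_n$ or of future random arrivals.

### B. Rules, budgets and regret

There are $M$ rules. Rule $i$ has a domain $\mathcal X_i\subseteq\mathcal X$, a map $f_i:\mathcal X_i\to\mathcal K$, and a budget $B_i\ge1$. It *applies* at $x$ if $x\in\mathcal X_i$, and it is *total* if $\mathcal X_i=\mathcal X$. The regret against rule $i$ is

$$R_i(n):=\sum_{t\le n:\ x_t\in\mathcal X_i}\big(r_t(f_i(x_t))-r_t(a_t)\big).$$

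*Definition 1:* **Attainable budgets.** The vector $\boldsymbol B=(B_i)$ is attainable if some policy satisfies $\mathrm E[R_i(N)]\le B_i$ for every $i$ in every stationary environment. The policy may randomize, may know the distributions $H_n$, and may see all contexts in advance.

This definition gives the policy every advantage, which strengthens the converse. Our algorithms use no advance knowledge of the arrivals.

### C. The dissent index

Let $\lambda\in[0,\infty)^M$ be a vector of weights. The vote for expert $k$ at context $x$, the total vote, and the odds against $k$ are

$$c_k(x):=\sum_{i:\,x\in\mathcal X_i,\ f_i(x)=k}\lambda_i,\qquad c(x):=\sum_kc_k(x),\qquad V_k(x):=\frac{c(x)-c_k(x)}{c_k(x)}.$$

Define

$$g(\lambda,x):=\sum_{i:\,x\in\mathcal X_i}\lambda_i\min\Big\{1,\frac{V_{f_i(x)}(x)}{B_i}\Big\},\qquad W(\lambda):=\sum_i\lambda_iB_i,$$

where terms with $\lambda_i=0$ are omitted.

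*Definition 2:* **Dissent index.**

$$\Lambda=\Lambda(\boldsymbol B):=\sup_{\lambda\ne0}\frac{\sum_x\nu(x)\,g(\lambda,x)}{W(\lambda)}.$$

It follows from the definition that, for $\kappa\ge1$,

$$\Lambda(\boldsymbol B)/\kappa^2\le\Lambda(\kappa\boldsymbol B)\le\Lambda(\boldsymbol B)/\kappa. \tag{2}$$

Throughout, $\ell:=\lceil\log_2N\rceil+1$, and $\mathrm I(\cdot)$ denotes an indicator.

## IV. Learning on the Frontier

### A. The VOTE algorithm

VOTE keeps a score $U_i$ for each rule, which is an optimistic estimate of how far the rule is ahead of the system. The scores determine the weights, and the expert is drawn in proportion to the vote. If the odds against a rule exceed its budget, VOTE does not estimate the rule's advantage for that patient. It credits the rule with the largest possible advantage.

> **VOTE**
>
> 1. Set $U_i=0$ and $\eta_i=1/(4B_i)$ for every rule $i$.
> 2. For each patient $n$, observe $x_n$ and set $\lambda_i=\exp(\eta_iU_i)/B_i$.
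> 3. If no rule applies, choose any expert and move to the next patient. Otherwise draw $a_n=k$ with probability $q_k=c_k(x_n)/c(x_n)$, and observe $r_n(a_n)$.
> 4. For each applicable rule $i$, put $k=f_i(x_n)$, $V=V_k(x_n)$ and
> $$u_i=\begin{cases}r_n(a_n)\big(\mathrm I(a_n=k)/q_k-1\big)+\eta_iV,&V\le B_i,\\ 1,&V>B_i.\end{cases}$$
> 5. Add $u_i$ to $U_i$ for each applicable rule.

Fig. 1. Pseudocode for VOTE.

Each patient takes $O(M+K)$ operations. VOTE does not use $H$, $N$ or $\Lambda$.

### B. Analysis of the regret of VOTE

Let $\mathrm E_n$ average over $a_n$ alone, with the past, $x_n$ and $r_n$ fixed. For an applicable rule, write

$$d_i:=r_n(f_i(x_n))-r_n(a_n),\qquad g_i:=\min\{1,V_{f_i(x_n)}(x_n)/B_i\}.$$

*Lemma 1:* **One-step properties of the scores.** Run steps 3 and 4 with any positive weights $\lambda$. Then, with $i$ ranging over the applicable rules:

(a) $|\eta_iu_i|\le1/2$ and $\eta_i\mathrm E_n[u_i^2]\le g_i$;

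(b) $\sum_i\lambda_i\mathrm E_n[u_i]\le2g(\lambda,x_n)$;

(c) $\mathrm E_n[\exp(\eta_i(d_i-u_i))]\le1$.

*Proof:* See Appendix A-B. ∎

*Theorem 1:* **Regret of VOTE.** For i.i.d. arrivals and an arbitrary environment,

$$\mathrm E[R_i(N)]\le4B_i(\Lambda+\ln M)\quad\text{for all }i.$$

Moreover, with probability at least $1-\delta$,

$$R_i(n)\le4B_i\big(\Lambda+2\ln(2M/\delta)\big)\quad\text{for all }i\text{ and all }n\le N.$$

*Proof:* Let $U_i(n)$ be the score after patient $n$, and let $W_n=\sum_i\exp(\eta_iU_i(n))$. The weights used for patient $n$ satisfy $W(\lambda)=W_{n-1}$. Since $e^y\le1+y+y^2$ for $y\le1$, Lemma 1(a) and (b) give

$$\mathrm E_n[W_n]-W_{n-1}\le\frac14\sum_{i:\,x_n\in\mathcal X_i}\lambda_i\,\mathrm E_n[u_i+\eta_iu_i^2]\le g(\lambda,x_n).$$

The context $x_n$ is independent of the past, so the right side has conditional mean at most $\Lambda W_{n-1}/N$. Hence $e^{-\Lambda n/N}W_n$ is a nonnegative supermartingale that starts at $M$. By Lemma 1(c), $\exp(\eta_i(R_i(n)-U_i(n)))$ is a nonnegative supermartingale that starts at $1$.

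Jensen's inequality now gives

$$\eta_i\mathrm E[R_i(N)]\le\eta_i\mathrm E[U_i(N)]\le\ln\mathrm E[W_N]\le\Lambda+\ln M.$$

For the second claim, apply Ville's inequality (Appendix A-A). With probability at least $1-\delta/2$, we have $\eta_iU_i(n)\le\Lambda+\ln(2M/\delta)$ for all $i,n$. With probability at least $1-\delta/2$, by a union bound, we have $\eta_i(R_i(n)-U_i(n))\le\ln(2M/\delta)$ for all $i,n$. Add the two bounds. ∎

*Corollary 1:* **Observable confidence bounds.** For any arrival process, with probability at least $1-\delta$,

$$R_i(n)\le U_i(n)+4B_i\ln(M/\delta)\quad\text{for all }i,n.$$

*Proof:* The second supermartingale above does not use the law of the contexts. ∎

A clinician can therefore audit every promise while the system is running.

### C. What no algorithm can promise

A *cell* is a pair $z=(x,k)$. We write

$$\nu_z=\nu(x),\quad c_z=c_k(x),\quad \bar c_z=c(x),\quad V_z=V_k(x),\quad \pi_z=\pi_k(x).$$

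The cells of rule $i$ form the set $\mathcal Z_i=\{(x,f_i(x)):x\in\mathcal X_i\}$. The numerator of the index is then

$$\sum_i\lambda_i\sum_{z\in\mathcal Z_i}\nu_z\min\{1,V_z/B_i\}. \tag{3}$$

A cell with $c_z>0$ is a *minority cell* if $V_z\ge1$, and a *majority cell* otherwise. Let $\Lambda^-$ be the index obtained by keeping only the minority cells in (3). Fix the constant $Q:=2^{40}$.

The proof has three steps. First, a promise forces the policy to follow the rule at certain frequencies, even when the rule is slightly worse than the alternatives. Second, we choose these frequencies for many rules at once and charge the resulting losses to the weighted vote. Third, a random reweighting turns majority cells into minority cells.

*Lemma 2:* **Forced use of a rule.** Let $b\ge1$. Assign to each cell a number $\theta_z\in[0,1]$ and a target frequency $t_z:=\min\{1,2/(b\theta_z)\}$, with $t_z=1$ if $\theta_z=0$. Consider a stationary environment

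$$\pi_z=\tfrac12-\Delta_z,\qquad 0\le\Delta_z\le\frac1{Qb\,t_z}.$$

Run a policy that attains $\boldsymbol B$. For $z=(x,k)$, let $\nu_zp_z$ be the expected number of patients with context $x$ who are assigned to $k$, and put $\sigma_z:=\min\{1,p_z/t_z\}$. Then every rule with $B_i\le b$ and $\sum_{z\in\mathcal Z_i}\nu_z\theta_z=Qb$ satisfies

$$\sum_{z\in\mathcal Z_i}\nu_z\theta_z\sigma_z\ge\tfrac34Qb.$$

*Proof:* See Appendix A-C. ∎

Let $J\le\ell$ be the number of distinct values of $\lceil\log_2B_i\rceil$ among the rules with $B_i<N$.

*Lemma 3:* **Dissent in minority cells.** If $\boldsymbol B$ is attainable, then $\Lambda^-\le1+12QJ$.

*Proof:* See Appendix A-D. ∎

*Lemma 4:* **Dissent in majority cells.** We always have $\Lambda\le1+(1+22\ell)\Lambda^-$. If all rules are total, then $\Lambda\le23\Lambda^-$.

*Proof:* See Appendix A-E. ∎

*Theorem 2:* **Converse.** Let the arrivals be independent, and let $C_0=2^{49}$. If $\boldsymbol B$ is attainable, then $\Lambda\le C_0\ell^2$. If in addition all rules are total, then $\Lambda\le C_0(J+1)$.

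*Proof:* Substitute Lemma 3 into Lemma 4. ∎

Neither bound depends on the number of rules, experts or features. Combining the two theorems gives the main result.

*Theorem 3:* **The Pareto regret frontier.** Fix any finite list of rules, any budgets $B_i\ge1$, and any i.i.d. population.

(i) If $\Lambda\le1$, then $4(1+\ln M)\boldsymbol B$ is attainable. If $\Lambda>C_0\ell^2$, then $\boldsymbol B$ is not attainable.

(ii) If $\boldsymbol B$ is attainable, then in every arbitrary environment VOTE satisfies, with probability at least $1-\delta$,

$$R_i(n)=O\big(B_i(\log^2N+\log(M/\delta))\big)\quad\text{for all }i\text{ and }n\le N.$$

The implied constant is universal. For total rules the bound improves to $O(B_i\log(NM/\delta))$.

*Proof:* Part (i) is immediate from Theorems 1 and 2. For part (ii), insert the bounds of Theorem 2 into Theorem 1. ∎

*Remark 1:* Up to these factors, the frontier is the same for stationary and adversarial experts. It is also the same for expected and high-probability guarantees, and for known and unknown populations. Any weight vector with a large ratio in Definition 2 is a checkable proof that the promises are incompatible.

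## V. Discussion and Extensions of VOTE

### A. The standard of care and the minimax regret

Suppose arrivals are i.i.d., all rules are total, and $M\ge2$. Call rule 1 the standard of care. A *shortlist* assigns to each context a possibly random set $L(x)\subseteq\mathcal K\setminus\{f_1(x)\}$ of alternative experts. Its size and its miss count are

$$s(L):=N\,\mathrm E|L(x)|,\qquad m(L):=N\max_i\mathrm P\big(f_i(x)\notin L(x)\cup\{f_1(x)\}\big),$$

where $x\sim H$. Define

$$\Gamma(A):=\min_L\Big(\frac{s(L)}A+m(L)\Big),\qquad S:=\min_L\big(\sqrt{s(L)}+m(L)\big).$$

The first quantity is the value of a linear program.

*Corollary 2:* **Shortlist formulas.** There is a universal constant $C$ with the following properties.

(i) Give rule 1 the budget $A\ge1$ and every other rule the budget $B\ge A$. If these budgets are attainable, then $B\ge\Gamma(A)/C$. Conversely, if $B\ge\Gamma(A)$, then VOTE meets them in expectation within a factor $4(2+\ln M)$.

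(ii) Let $R^*$ be the minimax value of $\max_i\mathrm E[R_i(N)]$, in either reward model. Then

$$\max\{1,R^*\}\ge \frac{S}{2C},\qquad R^*\le12S\sqrt{\ln M}+4\ln M.$$

*Proof:* We first show that

$$\frac{\Gamma(A)}{2B}\le\Lambda\le\frac{2\Gamma(A)}B. \tag{4}$$

Put $\lambda_+=\sum_{i>1}\lambda_i$. Given $x$ and $L=L(x)$, let $o$ be the total vote outside $L\cup\{f_1(x)\}$. Each expert in $L$ contributes at most $c(x)/B$ to $g(\lambda,x)$. The experts outside $L\cup\{f_1(x)\}$ contribute at most $o$ in total. The expert $f_1(x)$ contributes at most $(c(x)-c_{f_1(x)}(x))/A\le o+|L|\lambda_+/A$. Thus

$$g(\lambda,x)\le|L|\Big(\frac{\lambda_1+\lambda_+}B+\frac{\lambda_+}A\Big)+2o\le\frac{2W(\lambda)|L|}{AB}+2o.$$

Since $N\mathrm E[o]\le\lambda_+m(L)\le W(\lambda)m(L)/B$, the upper bound in (4) follows.

For the lower bound, take $\lambda_+=1$ and $\lambda_1=B/A$, so that $W(\lambda)=2B$. Then

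$$g(\lambda,x)\ge\sum_{k\ne f_1(x)}\min\{c_k(x),1/A\}=\min_L(|L|/A+o).$$

Multiply by $\nu(x)$, sum over $x$, and maximize over $(\lambda_i)_{i>1}$. By the minimax theorem for finite games, the right side becomes $\Gamma(A)$. This proves (4).

Part (i) now follows from Theorems 1 and 2, because $J\le2$. For (ii), every common budget $B>\max\{1,R^*\}$ is attainable. By (i), some shortlist has $s(L)\le CB^2$ and $m(L)\le CB$. Taking $C\ge1$, we get $S\le2CB$.

Conversely, with $A=B$, Theorem 1 and (4) bound the regret by $8s(L)/B+8m(L)+4B\ln M$. Take $L$ attaining $S$ and $B=\max\{1,\sqrt{s(L)/\ln M}\}$. ∎

The factor $\sqrt{\ln M}$ cannot be removed from this formula. For all $M=2^d$ maps from $d\le N$ equally likely contexts to two experts, $S\le\sqrt N$. The regret is of order $\sqrt{dN}$, because the problem consists of $d$ separate two-armed bandits.

### B. Arbitrary arrivals and time windows

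Tracking changes in a clinician's performance is left as future work in [1]. A natural requirement is that each promise hold on every window $I$ of consecutive patients. For this requirement we can drop the i.i.d. assumption.

Fix any sequence $x_1,\dots,x_N$, and let $R_i(I)$ be the regret against rule $i$ within $I$. Regard the patient number as the context, so that $\nu\equiv1$. Regard each pair $(i,I)$ as a rule with domain $\{n\in I:x_n\in\mathcal X_i\}$ and budget $B_i$. Let $\Lambda^{\rm w}$ be the dissent index of this enlarged list.

The proof of Theorem 1 no longer applies, because the weights can move in step with the contexts. We modify the algorithm so that its potential drops whenever a weight moves far. Let

$$\varphi(v):=e^v+v^2/8.$$

The algorithm W-VOTE keeps an anchor $h_i$ and an offset $v_i$ for each rule, both initially zero. For each patient it does the following.

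1. It runs steps 3 and 4 of VOTE with weights $\lambda_i=e^{h_i}\varphi'(v_i)/B_i$.
2. It adds $\eta_iu_i$ to $v_i$ for each applicable rule.
3. If $|v_i|\ge1$, it *resets* rule $i$ by setting $h_i\leftarrow\max\{0,h_i+v_i\}$ and then $v_i\leftarrow0$.

*Lemma 5:* **Regret of W-VOTE.** If $\Lambda^{\rm w}\le2^{-11}$, then in an arbitrary environment, with probability at least $1-\delta$,

$$R_i(I)\le12B_i\ln(6NM/\delta)\quad\text{for all }i,I.$$

*Proof:* See Appendix A-F. ∎

*Theorem 4:* **The frontier for arbitrary arrivals.** Suppose some policy, designed for the sequence $x_1,\dots,x_N$, has $\mathrm E[R_i(I)]\le B_i$ for all $i$ and $I$ under every array of independent Bernoulli rewards. Then $\Lambda^{\rm w}\le C_0\ell^2$. Moreover, W-VOTE run with budgets $2^{11}C_0\ell^2\boldsymbol B$, and with no knowledge of the sequence, satisfies

$$R_i(I)=O\big(B_i\log^2N\,\log(NM/\delta)\big)\quad\text{for all }i,I$$

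with probability at least $1-\delta$ in every arbitrary environment.

*Proof:* Deterministic arrivals are independent, so Theorem 2 applies to the enlarged list. By (2), the inflated budgets have index at most $2^{-11}$. Apply Lemma 5. ∎

### C. Scope of the results

The clinic can be included in the context, so each clinic in [1] can receive its own promises. Whenever some rule applies, VOTE selects an expert recommended by an applicable rule. It therefore respects any availability constraints that the rules respect.

We do assume a central coordinator and immediate feedback, and we do not model the decentralized training in [1]. Our benchmarks are the listed deterministic rules, and we impose no similarity condition on the accuracies. The constant in Theorem 1 is small. The constant in the converse is very large, so Theorem 2 determines rates and is not a numerical design tool.

## VI. Illustrative Results

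### A. Bandits without contexts

Take the $K$ constant rules, and let $\boldsymbol B\in[1,N]^K$ satisfy (1). Discard the rules with $B_k=N$, whose promises hold automatically. For the remaining rules,

$$Ng(\lambda,x)\le N\sum_k\frac{\sum_{j\ne k}\lambda_j}{B_k}=\sum_j\lambda_j\sum_{k\ne j}\frac N{B_k}\le W(\lambda).$$

Hence $\Lambda\le1$, and VOTE has expected regret at most $4(1+\ln K)B_k$ against every arm under adversarial rewards. Together with the lower bound of [2], this determines the adversarial frontier up to a factor $O(\log K)$ and the additive $K$ in that bound.

### B. Finding one relevant feature among many

Let $x$ consist of $D$ independent binary features, each present with probability $\rho>0$. The standard of care always uses expert 1. For each feature $d$ and each expert $k>1$, one rule uses $k$ when $x^d=1$ and expert 1 otherwise. Then, up to universal constants,

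$$\Gamma(A)\asymp\min\Big\{N\rho,\frac{KN\min\{1,D\rho\}}A\Big\},\qquad S\asymp\min\Big\{N\rho,\sqrt{KN\min\{1,D\rho\}}\Big\}.$$

For the upper bounds, use either the empty shortlist or the one that lists all alternatives whenever some feature is present.

For the lower bounds, suppose $m(L)\le N\rho/2$. Then $\mathrm E[\mathrm I(k\in L)\sum_dx^d]\ge D\rho/2$ for every $k>1$. Since $\mathrm E[(\sum_dx^d)^2]\le D\rho+(D\rho)^2$, the Cauchy–Schwarz inequality gives $\mathrm P(k\in L)\ge\min\{1,D\rho\}/8$.

For common features the dimension therefore costs only logarithmic factors, as sought in [1]. For rare features, the regret grows as $\sqrt D$ until either $D$ reaches $1/\rho$ or the regret reaches $N\rho$.

### C. Conflicts cannot be counted one at a time

Let $N=m^4$ and $K=2$, and let contexts be uniform on a grid with $m^3$ rows and $m\ge2$ columns. Each row has a rule that applies only to that row, recommends expert 1, and has budget $1$. Each column has a rule that recommends expert 2 on that column and has budget $m^2=\sqrt N$.

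First suppose each column rule applies only to its own column. Unit weights give $g\ge1$ everywhere and $W=2m^3$, so $\Lambda\ge m/2$. By (2) and Theorem 2, the budgets are unattainable unless they are inflated by a factor $\Omega(N^{1/8}/\log N)$.

Now suppose each column rule also recommends expert 1 outside its column. Write $\alpha_a$ for the row weights, $\beta_j$ for the column weights, and $\beta=\sum_j\beta_j$, which we may assume positive. At context $(a,j)$, the row rule contributes at most

$$\alpha_a\min\{1,\beta_j/(\beta-\beta_j)\}\le2\alpha_a\beta_j/\beta.$$

The column rules together contribute at most $(\alpha_a+\beta)/m^2$. Summing over the grid gives $\Lambda\le3$, so VOTE keeps all the promises within a factor $O(\log N)$.

In both versions, each row rule contradicts each column rule at exactly one context. The frontiers nevertheless differ by a power of $N$. Agreement between rules matters as well as disagreement, and the odds in Definition 2 record both.

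## VII. Conclusion

We characterized, up to logarithmic factors, the regret vectors that a contextual bandit algorithm can guarantee against any finite list of rules. The criterion compares the rules' budgets with the odds against them in a weighted vote. One algorithm reaches the whole frontier without knowing the population, and a variant does so on all time windows for arbitrary arrivals. It remains open whether the $\log^2N$ term is necessary, and what replaces the index for randomized rules or for classes so large that $\log M$ is a power of $N$.

## Appendix A. Proofs of the Lemmas

### A. Preliminaries

We use two standard facts; see [21].

*Ville's inequality.* A nonnegative supermartingale with initial value $y_0$ ever reaches $y$ with probability at most $y_0/y$.

*Change of environment.* Run one policy in two stationary environments $\pi$ and $\pi'$. Let $P$ and $P'$ be the laws of the contexts, actions and observed rewards, and let $N_z$ count the uses of cell $z$. The chain rule gives

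$$\mathrm{KL}(P\|P')=\sum_z\mathrm E_P[N_z]\,\mathrm{kl}(\pi_z,\pi_z').$$

On $[1/4,3/4]$ we have $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$. Pinsker's inequality then gives

$$\mathrm{TV}(P,P')^2\le3\sum_z\mathrm E_P[N_z](\pi_z-\pi'_z)^2. \tag{A.1}$$

By symmetry, the expectation may be taken under either law.

### B. Proof of Lemma 1

Write $r=r_n$, $a=a_n$, $k=f_i(x_n)$ and $V=V_k(x_n)$.

If $V>B_i$, then $u_i=g_i=1$. Since $|d_i|\le1$ and $\eta_i\le1/4$, parts (a) and (c) hold, and $\mathrm E_n[u_i]\le\mathrm E_n[d_i]+2g_i$.

If $V\le B_i$, then $\eta_iV=g_i/4\le1/4$. The variable $\xi=\mathrm I(a=k)/q_k-1$ takes values in $\{V,-1\}$, has mean zero, and has second moment $V$. Since $u_i=r(a)\xi+\eta_iV$, we get

$$-\tfrac14\le\eta_iu_i\le\tfrac5{16},\qquad \eta_i\mathrm E_n[u_i^2]\le2\eta_iV+2\eta_i(\eta_iV)^2\le g_i,$$

and $\mathrm E_n[u_i]=\mathrm E_n[d_i]+g_i/4$. Also $d_i-u_i=-r(k)\xi-\eta_iV$. Therefore

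$$\mathrm E_n\big[e^{\eta_i(d_i-u_i)}\big]\le(1+\eta_i^2V)e^{-\eta_i^2V}\le1.$$

This proves (a) and (c). Part (b) follows from the bounds on $\mathrm E_n[u_i]$ and the identity

$$\sum_i\lambda_i\mathrm E_n[d_i]=c(x_n)\sum_kq_k\Big(r(k)-\sum_jq_jr(j)\Big)=0.\qquad∎$$

### C. Proof of Lemma 2

Call the given environment environment 0. Every cell has $\Delta_z\le1/Q$. Call a cell of rule $i$ *heavy* if $\theta_z>2/b$, and *light* otherwise. By hypothesis,

$$\Delta_z\le\frac{\theta_z}{2Q}\ \text{ on heavy cells},\qquad\Delta_z\le\frac1{Qb}\ \text{ on light cells}.$$

Let $\mathcal S$ be the set of heavy cells with $\sigma_z<7/8$. On $\mathcal S$ we have $p_z<7/8$ and $p_z\theta_z\le2/b$.

Define two more environments.

- Environment 1 raises $\pi_z$ by $Q^{-3/4}\theta_z$ for each $z\in\mathcal S$.
- Environment 2 starts from environment 1. For each light cell $(x,k)$, it lowers the accuracy at $x$ of every expert other than $k$ by $Q^{-1/2}/b$.

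All accuracies stay in $[1/4,3/4]$. Write $P_j$ and $\mathrm E_j$ for the law and expectation in environment $j$.

A *deviation* at $z=(x,k)$ is a patient with $x_n=x$ and $a_n\ne k$. Let $Y'$ be the sum of $\theta_z$ over deviations at cells of $\mathcal S$. Let $X$ be the number of deviations at light cells. Let $Y$ be the sum of $\theta_z$ over deviations of both kinds, so that $Y\le Y'+2X/b$.

*Deviations are rare in environment 2.* There, a deviation at a heavy cell has expected regret at least

$$Q^{-3/4}\theta_z\mathrm I(z\in\mathcal S)-\theta_z/(2Q).$$

A deviation at a light cell has expected regret at least $Q^{-1/2}/(2b)$. The negative terms sum in expectation to at least $-b/2$, because $\sum_{z\in\mathcal Z_i}\nu_z\theta_z=Qb$. Hence

$$b\ge\mathrm E_2[R_i(N)]\ge Q^{-3/4}\mathrm E_2[Y']+\frac{Q^{-1/2}}{2b}\mathrm E_2[X]-\frac b2.$$

It follows that

$$\mathrm E_2[X]\le4Q^{1/2}b^2,\qquad\mathrm E_2[Y]\le2Q^{3/4}b+8Q^{1/2}b. \tag{A.2}$$

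*The environments are hard to distinguish.* Apply (A.1), first with counts under $P_0$ and then with counts under $P_2$:

$$\mathrm{TV}(P_0,P_1)^2\le3Q^{-3/2}\sum_{z\in\mathcal S}\nu_zp_z\theta_z^2\le6Q^{-1/2},$$

$$\mathrm{TV}(P_1,P_2)^2\le3Q^{-1}b^{-2}\,\mathrm E_2[X]\le12Q^{-1/2}.$$

Thus $\mathrm{TV}(P_0,P_2)\le6Q^{-1/4}$.

*Deviations are rare in environment 0.* We have

$$Y\le Z:=\sum_{n:\,x_n\in\mathcal X_i}\theta_{(x_n,f_i(x_n))}.$$

The variable $Z$ is a sum of independent terms in $[0,1]$ with total mean $Qb$. Its variance is at most $Qb$, so $\mathrm E[(Z-Qb)^+]\le\sqrt{Qb}$. Using $Y\le\min\{Y,Qb\}+(Z-Qb)^+$ and (A.2), we obtain

$$\mathrm E_0[Y]\le\mathrm E_2[Y]+6Q^{3/4}b+\sqrt{Qb}\le Qb\,(8Q^{-1/4}+9Q^{-1/2})\le Qb/64.$$

Finally, $\mathrm E_0[Y]$ is the sum of $\nu_z\theta_z(1-p_z)$ over $\mathcal S$ and the light cells. On all these cells, $1-\sigma_z\le8(1-p_z)$. On the remaining cells of rule $i$, $1-\sigma_z\le1/8$. Therefore

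$$\sum_{z\in\mathcal Z_i}\nu_z\theta_z(1-\sigma_z)\le8\mathrm E_0[Y]+Qb/8\le Qb/4.\qquad∎$$

### D. Proof of Lemma 3

Fix $\lambda$, write $W=W(\lambda)$, and let $\mathcal Z$ be the set of minority cells. Rules with $B_i\ge N$ contribute at most $W$ to (3). The other rules fall into $J$ classes of the form

$$\mathcal C=\{i:b/2<B_i\le b,\ B_i<N\},$$

where $b\ge1$ is a power of two. We show that each class contributes at most $12QW$ on $\mathcal Z$.

*Step 1: choice of the frequencies.* For $z\in\mathcal Z$ and $y\ge0$, let

$$\vartheta_z(y):=\min\Big\{1,\frac{\bar c_z}{b(c_z+y)}\Big\}.$$

For $\mu\in[0,\infty)^{\mathcal C}$, put $m_z=\sum_{i\in\mathcal C:\,z\in\mathcal Z_i}\mu_i$. Choose $\mu$ to maximize

$$\sum_{z\in\mathcal Z}\nu_z\int_0^{m_z}\vartheta_z(y)\,dy-Qb\sum_{i\in\mathcal C}\mu_i.$$

A maximizer exists because the first term is continuous and grows at most logarithmically. Set $\theta_z=\vartheta_z(m_z)$ on $\mathcal Z$ and $\theta_z=0$ elsewhere. The first-order conditions give, for each $i\in\mathcal C$,

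$$\sum_{z\in\mathcal Z_i}\nu_z\theta_z\le Qb,\quad\text{with equality if }\mu_i>0. \tag{A.3}$$

Let $c'_z\le c_z$ be the part of the vote for $z$ cast by rules in $\mathcal C$. Since $c'_z/c_z\le(c'_z+m_z)/(c_z+m_z)$, we have $c'_z\vartheta_z(0)\le(c'_z+m_z)\theta_z$. Also $\min\{1,V_z/B_i\}\le2\vartheta_z(0)$ for $i\in\mathcal C$. By (A.3), the contribution of the class is therefore at most

$$2\sum_{z\in\mathcal Z}\nu_z(c'_z+m_z)\theta_z\le2Qb\sum_{i\in\mathcal C}(\lambda_i+\mu_i)\le4QW+2Qb\sum_{i\in\mathcal C}\mu_i. \tag{A.4}$$

*Step 2: bound on $\mu$.* Define $t_z$ as in Lemma 2. Set

$$\Delta_z=\frac{m_z\theta_z}{Q\,\bar c_z\,t_z}\ \text{ on }\mathcal Z,\qquad\Delta_z=0\ \text{ elsewhere}.$$

Since $m_z\theta_z\le\bar c_z/b$, this environment satisfies the hypothesis of Lemma 2. Run in it a policy that attains $\boldsymbol B$. Summing the promises of *all* rules with weights $\lambda_i$ gives

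$$W\ge\sum_i\lambda_i\mathrm E[R_i(N)]=\sum_{z\in\mathcal Z}\nu_z\Delta_z(\bar c_zp_z-c_z).$$

The negative terms are the surplus described in Section I.

On $\mathcal Z$ we have both $c_z/\bar c_z\le1/2$ and $c_z/\bar c_z\le1/(b\theta_z)$. Hence $c_z\le\bar c_zt_z/2$. Also $p_z\ge t_z\sigma_z$. It follows that

$$W\ge\frac1Q\sum_{z\in\mathcal Z}\nu_zm_z\theta_z\big(\sigma_z-\tfrac12\big)=\frac1Q\sum_{i\in\mathcal C}\mu_i\sum_{z\in\mathcal Z_i}\nu_z\theta_z\big(\sigma_z-\tfrac12\big)\ge\frac b4\sum_{i\in\mathcal C}\mu_i.$$

The last step applies Lemma 2 to each rule with $\mu_i>0$, as (A.3) permits. Substituting into (A.4) gives $12QW$. ∎

### E. Proof of Lemma 4

Scale $\lambda$ so that $W(\lambda)=1$. Then $c_z\le1$ for every cell. The minority cells contribute at most $\Lambda^-$ to (3). A majority cell contributes $\nu_zw_zV_z$, where

$$w_z:=\sum_{i:\,z\in\mathcal Z_i}\lambda_i/B_i\le c_z.$$

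Fix $t>0$, and consider the majority cells with $t/2<c_z\le t$. Let the variables $\xi_i$ be independent and Poisson with means $\lambda_i/t$, and put $\lambda'_i=\lambda_i+t\xi_i$. Then $\mathrm E[W(\lambda')]=2$.

For such a cell $z=(x,k)$, consider two independent events.

- Every rule that recommends $k$ at $x$ has $\xi_i=0$. This has probability $e^{-c_z/t}\ge e^{-1}$.
- Some rule that recommends another expert at $x$ has $\xi_i\ge1$. This has probability $1-e^{-V_zc_z/t}\ge V_z/4$.

Both occur with probability at least $V_z/11$. When they do, $z$ is a minority cell for $\lambda'$, and it contributes at least $\nu_zw_z$. Taking expectations in the definition of $\Lambda^-$ gives

$$\sum_{z\text{ majority}:\ t/2<c_z\le t}\nu_zw_zV_z\le11\Lambda^-\,\mathrm E[W(\lambda')]=22\Lambda^-.$$

If all rules are total, the single value $t=\sum_i\lambda_i$ covers every majority cell. In general, use $t=1,\frac12,\dots,2^{1-\ell}$. The remaining majority cells have $c_z\le1/N$. Each context has at most one majority cell, so together they contribute at most $1$. ∎

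### F. Proof of Lemma 5

Decomposing a nonnegative sequence by its level sets writes it as a nonnegative combination of indicators of windows. The coefficients sum to its total upward variation, counted from zero. Hence any weights $\lambda_i(n)\ge0$ with $\lambda_i(0)=0$ satisfy

$$\sum_ng(\lambda(n),x_n)\le\Lambda^{\rm w}\sum_iB_i\sum_n\big(\lambda_i(n)-\lambda_i(n-1)\big)^+. \tag{A.5}$$

Define the potential $\Psi=\sum_ie^{h_i}\varphi(v_i)$ and the reference weights $\tilde\lambda_i=e^{h_i}/B_i$.

*Updates.* At the start of a round $|v_i|<1$, so $1/9\le\varphi'(v_i)\le3$. The odds under $\lambda$ are therefore at most $27$ times the odds under $\tilde\lambda$. After the update $|v_i|\le3/2$, and $\varphi''\le5$ on that range. By Taylor's theorem and Lemma 1, the expected increase of $\Psi$ before resets is at most

$$\frac12g(\lambda,x_n)+\frac58\sum_i\tilde\lambda_ig_i\le\frac{17}8\sum_i\tilde\lambda_ig_i\le58\,g(\tilde\lambda,x_n),$$

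where the sums are over the applicable rules.

*Resets.* A reset from $(h,v)$ replaces $e^{h+v}+e^hv^2/8$ by $\max\{1,e^{h+v}\}$. It changes $\Psi$ by at most $1-e^h/8$. It raises $e^h$ by at most $(e^{3/2}-1)e^h\le4e^h$.

Let $\tau$ be the first round that ends with $\Psi\ge6NM/\delta$, or $N$ if there is none. Let $G$ be the sum of the old values $e^h$ over all resets through round $\tau$. Apply (A.5) on each sample path to the reference weights, set to zero after $\tau$. This gives

$$\sum_{n\le\tau}g(\tilde\lambda(n),x_n)\le2^{-11}(M+4G).$$

All these variables are bounded and there are at most $NM$ resets. Therefore

$$\mathrm E[\Psi_\tau]\le M+NM-\tfrac18\mathrm E[G]+58\cdot2^{-11}\big(M+4\mathrm E[G]\big)\le3NM.$$

By Markov's inequality, with probability at least $1-\delta/2$, every round ends with

$$-1<h_i+v_i\le\ln(6NM/\delta)\quad\text{for all }i.$$

Resets never decrease $h_i+v_i$. On this event, the sum of $\eta_iu_i$ over any window is thus at most $1+\ln(6NM/\delta)$.

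Finally, apply Lemma 1(c) and Ville's inequality to each rule and each starting time. With probability at least $1-\delta/2$, the sum of $\eta_i(d_i-u_i)$ over any window is at most $\ln(2NM/\delta)$. Adding the two bounds and multiplying by $4B_i$ proves the lemma. ∎
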